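# Optimal quantum PAC learning through loss-dependent batch sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate learner spends most of its data waiting for examples that it misclassifies. A quantum learner that can run the data source forwards and backwards can shorten this wait. For a class of VC dimension $d$, Salmon, Strelchuk and Gur showed that $O(\varepsilon^{-1/2}(d+\log(1/\delta))\log^9(1/\varepsilon))$ calls to the source suffice and that $\Omega(d/\sqrt\varepsilon)$ are necessary. This work closes the gap: every class with $d\ge2$ has complexity
$$\Theta\!\left(\frac{d+\log(1/\delta)}{\sqrt\varepsilon}\right).$$
The learner tracks several losses. Each has its own batch, of size inversely proportional to that loss, and the expensive batches are replaced only rarely. The same number of calls gives error $O(\mathrm{opt})+\varepsilon$ under arbitrary label noise. On classical data, the learner attains the optimal sample complexity in one pass, with storage polylogarithmic in $1/\varepsilon$. Its output is a majority vote, and we show that proper learners cannot in general obtain the quantum speedup.

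## 1 Introduction

In PAC learning, examples $z=(x,y)$ come from an unknown distribution $P$ and are labeled by a member of a known class $\mathcal C$ of VC dimension $d$. The learner must return a classifier with error at most $\varepsilon$, with probability at least $1-\delta$. Throughout, let
$$\Lambda:=d+\ln(1/\delta).$$
Classically, $\Theta(\Lambda/\varepsilon)$ examples are necessary and sufficient (Ehrenfeucht et al., 1989; Hanneke, 2016). Removing the last factor of $\log(1/\varepsilon)$ from the upper bound took more than 25 years.

A quantum data source (Bshouty and Jackson, 1998) is a unitary $U$ with
$$U|0\rangle=\sum_z\sqrt{P(z)}\,|z\rangle. \tag{1}$$
A learner that only receives copies of this state still needs $\Theta(\Lambda/\varepsilon)$ of them (Arunachalam and de Wolf, 2018). A learner that holds a circuit for $U$ can also apply $U^{-1}$. Salmon et al. (2024) showed that the number of calls then lies between $\Omega(d/\sqrt\varepsilon)$ and $O(\Lambda\log^9(1/\varepsilon)/\sqrt\varepsilon)$. They left the exact order open, and theirs are the best stated bounds that we know of.

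### 1.1 Contributions

How many calls does a quantum learner need? Our answer starts from an idea in stochastic optimization. Sievert and Shah (2019) run SGD with the batch size
$$B=\lceil c/\text{loss}\rceil, \tag{2}$$
where the loss is the current excess loss. The variance of an update is then at most a fixed multiple of the loss, so the loss contracts as it would with exact gradients.

In PAC learning, a batch of size (2) is a search for about $c$ misclassified examples, and quantum search takes the square root of its dependence on the loss. One obstacle remains. Many of the $\log(1/\varepsilon)$ updates may need the largest batch; for the same reason, the bound of Sievert and Shah for Polyak–Łojasiewicz functions is $O(\log(1/\varepsilon)/\varepsilon)$. We remove the logarithm by applying (2) separately to a ladder of losses.

The results are:

- A learner that makes $O(\log(1/\varepsilon))$ model updates and $O(\Lambda/\sqrt\varepsilon)$ quantum calls (Theorem 1 and Corollary 3).
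- A matching lower bound for every class with $d\ge2$, including the dependence on $\delta$ (Theorem 5).
- One-pass classical learners with small storage and optimal sample complexity, for PAC learning and for weak-to-strong learning (Corollaries 4 and 7).
- The same quantum bound under arbitrary label noise, for error $O(\mathrm{opt})+\varepsilon$ (Theorem 6).
- A class with $d=1$ on which proper quantum learners need $\Omega(1/\varepsilon)$ calls (Proposition 8).

Section 3 fixes the model. Section 4 gives the learner and its complexity, and Section 5 treats noise, weak learners and proper learning. All proofs are in the appendices.

## 2 Related work

**Adaptive batch sizes.** Growing batches are analyzed by Friedlander and Schmidt (2012) and Byrd et al. (2012). From Sievert and Shah (2019) we take rule (2) and the plan of bounding the sampling error by a fraction of the loss. Their rule uses the measured loss. Ours uses an upper bound on the loss that is known in advance.

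**Boosting by filtering.** Schapire (1990) and Freund (1995) train each classifier on examples filtered from a stream. Their storage is polylogarithmic in $1/\varepsilon$, and their sample bounds exceed $1/\varepsilon$ by logarithmic factors. Our truncated weights come from this literature (Domingo and Watanabe, 2000; Servedio, 2003; Barak et al., 2009). Ghai and Singh (2024) reuse examples across rounds of agnostic boosting.

**Optimal classical learners.** Simon (2015) and Hanneke (2016) use the fact that a classifier fitted to examples from an earlier error region is accurate on that region. We use it too. Grouping points by how often they are misclassified appears in Głuch and Urbanke (2021) and Aden-Ali et al. (2024). The optimal learners of Hanneke (2016), Larsen and Ritzert (2022), Larsen (2023) and Høgsgaard (2025) work on a stored sample of size $\Omega(1/\varepsilon)$.

**Quantum learners.** Salmon et al. (2024) apply quantum search to the equivalence-query learner of Głuch and Urbanke (2021), which is the source of the ninth power. Izdebski and de Wolf (2023) combine smooth boosting with amplitude amplification. That combination already reduces the overhead to about one logarithm, and the ladder is what removes the last one. Geometric sums of search costs also remove logarithms in minimum finding (Dürr and Høyer, 1996).

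## 3 Preliminaries

The domain $\mathcal X$ is finite, and its size enters no bound. Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$. Write $Pf=\mathbb E_{z\sim P}f(z)$ and $\ell_h(x,y)=\mathbf 1\{h(x)\ne y\}$. The error of $h$ is $P\ell_h$, and $\mathrm{opt}=\min_{h\in\mathcal C}P\ell_h$. We call $P$ *realizable* if $\mathrm{opt}=0$.

We assume $\varepsilon\le1/32$ and $\delta\le1/50$. All implied constants are absolute.

**Definition 1.** A *quantum learner with $N$ calls* applies $U$ or $U^{-1}$ at most $N$ times, together with arbitrary operations that do not depend on $U$. For every realizable $P$ and every $U$ satisfying (1), it returns a classifier of error at most $\varepsilon$ with probability at least $1-\delta$. It is *proper* if its output always lies in $\mathcal C$.

Our lower bounds allow controlled calls, and our upper bounds do not need them. To treat classical and quantum access together, *cost* means the number of examples drawn when $a=1$, and the number of calls when $a=1/2$.

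**Definition 2.** A *filter* is a function $w:\mathcal X\times\{0,1\}\to[0,1]$ known to the learner. If $Pw>0$, the filtered distribution is $P_w(z)=w(z)P(z)/Pw$.

We use one standard result (Talagrand, 1994; see Anthony and Bartlett, 1999, Ch. 4).

**Uniform convergence.** There is a constant $C_0\ge1$ with the following property. For $\beta,\eta\in(0,1)$, draw
$$m(\beta,\eta):=\left\lceil C_0\,\frac{d+\ln(2/\eta)}{\beta^2}\right\rceil \tag{3}$$
independent examples from any distribution. With probability at least $1-\eta/2$, every $h\in\mathcal C$ has empirical error within $\beta/2$ of its true error.

A *trial with threshold $q$* tries to draw one example from $P_w$, by rejection sampling or by amplitude amplification. It costs at most $4q^{-a}$, and it succeeds with probability at least $1/4$ when $Pw\ge q$. Appendix A.1 gives the construction.

**Definition 3.** The procedure $\mathrm{Batch}(w,\mu,\beta,\eta)$ sets $m=m(\beta,\eta)$ and $q=\beta\mu$. If $q>1$, it returns no examples. Otherwise it runs independent trials with threshold $q$ until $m$ have succeeded or $8m$ have been run, and returns the examples found. A classifier *fits* the batch if it misclassifies at most $\beta m/2$ of these examples.

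The argument $\mu$ will be a bound on the loss $Pw$. A classical batch examines at most $c/\mu$ examples with $c=32m/\beta$, which is rule (2).

## 4 Convergence

Table 1 summarizes the results. Section 4.1 describes the learner and counts its model updates, and Section 4.2 counts examples and calls.

| Setting | Previous bounds | This work |
|---|---|---|
| Quantum, realizable | $\Omega(d/\sqrt\varepsilon)$ and $O(\Lambda\log^9(1/\varepsilon)/\sqrt\varepsilon)$ | $\Theta(\Lambda/\sqrt\varepsilon)$ |
| Quantum, error $O(\mathrm{opt})+\varepsilon$ | $\widetilde O(\Lambda/\varepsilon)$, classically | $\Theta(\Lambda/\sqrt\varepsilon)$ |
| Quantum, proper, worst class with $d=1$ | $\widetilde O(1/\varepsilon)$, classically | $\Omega(1/\varepsilon)$ |
| Classical, one pass, storage polylogarithmic in $1/\varepsilon$ | $\widetilde O(\Lambda/\varepsilon)$ | $\Theta(\Lambda/\varepsilon)$ |

*Table 1: Number of quantum calls or classical examples. The $\Theta$ entries assume $d\ge2$, and $\widetilde O$ hides logarithmic factors.*

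### 4.1 Model updates

The learner fits classifiers $h_1,\dots,h_T$ and returns their majority vote. Write $\ell_t=\ell_{h_t}$, and let $L_t(z)=\sum_{i\le t}\ell_i(z)$ count the mistakes on $z$ so far.

The first component is ordinary boosting by filtering. It keeps a filter $w_t$ that favors recently misclassified examples. Under rule (2), the loss $Pw_t$ falls geometrically.

Informally, this is not enough for the following reason. A set of mass $2\varepsilon$ is invisible to the early, cheap batches, so about $\log(1/\varepsilon)$ classifiers may all be wrong on it. Outvoting them takes as many further updates, and each needs a batch of the largest size.

The second component is a ladder of thresholds $s_J<\dots<s_0\le T/2$. Rung $j$ has the loss $P(L_T\ge s_j)$, which we will bound by $\mu_j=4^j\varepsilon$. Its batch costs $\mathrm{poly}(j)\,\Lambda\mu_j^{-a}$, but is replaced only $O(j^2)$ times. In particular, the most expensive rung is sampled a constant number of times, and each of its batches serves a constant fraction of the updates. The first component now only has to reach the loss $\mu_J$.

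The parameters are
$$T=256\lceil\log_2(1/\varepsilon)\rceil,\qquad J=\lceil2\log_2T\rceil,\qquad \mu_j=4^j\varepsilon,\qquad \bar F_t=\max\{2^{-(t-1)/16},\ \mu_J/16\},$$
and, for $1\le j\le J$,
$$\Delta_j=\Big\lceil\frac{T}{32j^2}\Big\rceil,\qquad \beta_j=\frac1{128j^2},\qquad \eta_j=\frac{\delta}{128j^4},\qquad s_J=\frac T4,\qquad s_{j-1}=s_j+2\Delta_j .$$

> **Algorithm 1.** Start with $w_1\equiv1$ and $L_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Set $S_\star\leftarrow\mathrm{Batch}\big(w_t,\ \bar F_t,\ 1/32,\ \delta/(2T)\big)$.
> 2. For each $j\in\{1,\dots,J\}$ such that $\Delta_j$ divides $t-1$, set $S_j\leftarrow\mathrm{Batch}\big(\mathbf 1\{L_{t-1}\ge s_j\},\ \mu_j,\ \beta_j,\ \eta_j\big)$. Keep the other $S_j$.
> 3. Choose any $h_t\in\mathcal C$ that fits each of $S_\star,S_1,\dots,S_J$. Abort if there is none.
> 4. Set $L_t=L_{t-1}+\ell_t$ and $w_{t+1}=\min\{1,\ 2^{\ell_t-1/8}w_t\}$.
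>
> Return the majority vote of $h_1,\dots,h_T$, breaking ties arbitrarily.

The filters are evaluated from the stored classifiers. For realizable $P$, step 3 is one call to any algorithm that finds a member of $\mathcal C$ consistent with the stored examples.

**Theorem 1.** *For every $P$, with probability at least $1-\delta$, Algorithm 1 either aborts or returns a classifier of error at most $\varepsilon$. It makes at most $T=O(\log(1/\varepsilon))$ model updates. If $P$ is realizable, it never aborts.*

The proof is in Appendix A.3.

**Key Lemma.** The proof rests on the following bound, which makes the sampling error a small fraction of the loss.

**Lemma 2.** *Let $\beta\le1/32$. With probability at least $1-\eta$, every $h\in\mathcal C$ that fits $\mathrm{Batch}(w,\mu,\beta,\eta)$ satisfies*
$$P(w\,\ell_h)\le\beta\max\{\mu,\ Pw\}. \tag{4}$$
*The batch has at most $m=m(\beta,\eta)$ examples and costs at most $32m(\beta\mu)^{-a}$.*

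Because (4) holds for all fitting classifiers at once, it applies to classifiers chosen much later. This allows a batch to be reused.

### 4.2 Number of examples and quantum calls

The cost of rung $j$ decays geometrically in $j$, up to polynomial factors. The total therefore has the same order as the cost of the first rung.

**Corollary 3.** *Every class of VC dimension $d$ has a quantum learner with $O\big((d+\log(1/\delta))/\sqrt\varepsilon\big)$ calls.*

The same calculation with $a=1$ gives Hanneke's sample bound without storing the sample.

**Corollary 4.** *With classical access, Algorithm 1 makes one pass over $O(\Lambda/\varepsilon)$ examples. It stores $O(\Lambda(\log\log(1/\varepsilon))^6)$ examples and $O(\log(1/\varepsilon))$ members of $\mathcal C$.*

Both are proved in Appendix B. Corollary 3 is optimal for each class with $d\ge2$.

**Theorem 5.** *If $d\ge2$, every quantum learner for $\mathcal C$ makes $\Omega\big((d+\log(1/\delta))/\sqrt\varepsilon\big)$ calls.*

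The term $d/\sqrt\varepsilon$ is due to Salmon et al. (2024). Appendix C includes a short proof of it, in the style of the influence bound of Shi (2000). The term in $\delta$ uses the polynomial method, as in the small-error search bounds of Buhrman et al. (1999).

## 5 Extensions & Practical considerations

Algorithm 1 needs no quantum memory between trials, and all its model updates are classical. Its constants are large and have not been optimized. The results of this section are proved in Appendix D.

### 5.1 Label noise

Theorem 1 does not assume realizability, so the algorithm can be restarted with a doubled target error whenever it aborts.

**Theorem 6.** *There is an absolute constant $C$ and an algorithm of cost $O(\Lambda\varepsilon^{-a})$ that, for every $P$, returns a classifier of error at most $\max\{\varepsilon,\ C\cdot\mathrm{opt}\}$ with probability at least $1-\delta$. It does not need to know $\mathrm{opt}$.*

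Error $\mathrm{opt}+\varepsilon$ is not attainable at this quantum cost. It would require distinguishing the label probabilities $1/2\pm\varepsilon$ at a single point. The two sources can be taken $O(\varepsilon)$ apart in operator norm, so this needs $\Omega(1/\varepsilon)$ calls.

### 5.2 Weak learners

Step 3 may be computationally hard. It can be replaced by calls to a *$\gamma$-weak learner*. Given any distribution on finitely many examples from the support of $P$, such a learner returns a member of a base class $\mathcal B$ with error at most $1/2-\gamma$ on that distribution.

**Corollary 7.** *Let $\mathcal B$ have VC dimension $d$, and put $\Lambda_\gamma=d/\gamma^2+\ln(1/\delta)$. Given a $\gamma$-weak learner, error $\varepsilon$ is reached with probability at least $1-\delta$ at cost $O(\Lambda_\gamma\varepsilon^{-a})$. The algorithm stores $n=O(\Lambda_\gamma(\log\log(1/\varepsilon))^6)$ examples and $O(\gamma^{-2}\log n\log(1/\varepsilon))$ base classifiers.*

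For $a=1$, this is the optimal sample bound of Larsen and Ritzert (2022), attained in one pass.

### 5.3 Proper learning

Classically, requiring an output in $\mathcal C$ costs at most a factor $O(\log(1/\varepsilon))$. For quantum learners it can cost the whole speedup.

**Proposition 8.** *For every sufficiently small $\varepsilon$, there is a class of VC dimension $1$ for which every proper quantum learner makes $\Omega(1/\varepsilon)$ calls.*

## 6 Conclusion & Future work

Quantum PAC learning with a reversible source has complexity $\Theta((d+\log(1/\delta))/\sqrt\varepsilon)$. The upper bound comes from sizing each batch by the inverse of a loss and keeping the expensive batches for many updates.

This work does not determine the number of calls needed for error $\mathrm{opt}+\varepsilon$, or the best constant in Theorem 6. It would also be useful to characterize the classes for which a proper learner attains the quadratic speedup.

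## A Convergence

### A.1 Trials

The quantum part of this lemma is standard (Boyer et al., 1998; Brassard et al., 2002).

**Lemma 9.** *For a filter $w$ and $q\in(0,1]$, there is a procedure of cost at most $4q^{-a}$ that either fails or returns an example, such that:*

1. *conditional on success, the example has law $P_w$;*
2. *the success probability is at least $1/4$ if $Pw\ge q$;*
3. *the success probability is at most $8Pw/q$.*

*Proof.* Classically, draw up to $\lceil1/q\rceil\le2/q$ examples, accept each with probability $w(z)$, and return the first accepted one. Its law is $P_w$. The success probability $1-(1-Pw)^{\lceil1/q\rceil}$ is at most $2Pw/q$, and is at least $1-1/e$ when $Pw\ge q$.

In the quantum case, let $A$ apply $U$ and then rotate a flag qubit so that it has amplitude $\sqrt{w(z)/2}$ on $|1\rangle$. Then
$$A|0\rangle=\sin\theta\,|G\rangle+\cos\theta\,|G'\rangle,\qquad \sin^2\theta=Pw/2,\qquad 0\le\theta\le\pi/4,$$
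where $|G\rangle$ has flag $1$ and $|G'\rangle$ has flag $0$. Measuring $|G\rangle$ gives an example with law $P_w$. After $k$ amplitude amplification steps, which bring the number of calls to $2k+1$, the state has the same form with angle $(2k+1)\theta$.

Let $M=\lceil q^{-1/2}\rceil\le2q^{-1/2}$. Choose $k$ uniformly from $\{0,\dots,M-1\}$, measure, and succeed if the flag is $1$. The cost is at most $2M$, and property 1 holds. For $\theta>0$, the success probability is
$$\frac1M\sum_{k<M}\sin^2((2k+1)\theta)=\frac12-\frac{\sin(4M\theta)}{4M\sin2\theta}.$$
If $Pw\ge q$, then $\sin2\theta\ge\sqrt2\sin\theta=\sqrt{Pw}\ge1/M$, which gives property 2. Property 3 follows from $\sin^2((2k+1)\theta)\le(2M)^2\sin^2\theta\le8Pw/q$. ∎

### A.2 Proof of Lemma 2

The size and cost bounds follow from Definition 3 and Lemma 9. If $Pw<\beta\mu$, then (4) holds for every $h$, since $P(w\ell_h)\le Pw$. This covers the case $\beta\mu>1$.

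Suppose $Pw\ge\beta\mu$. Among $8m$ independent trials, the expected number of successes is at least $2m$. By the Chernoff bound, fewer than $m$ succeed with probability at most $e^{-m/4}\le\eta/2$.

Conditional on any pattern of successes and failures with $m$ successes, the batch consists of $m$ independent draws from $P_w$. By uniform convergence, except with probability $\eta/2$, every $h\in\mathcal C$ with empirical error at most $\beta/2$ has $P_w\ell_h\le\beta$. Multiplying by $Pw$ gives (4). ∎

### A.3 Proof of Theorem 1

If $P$ is realizable, a classifier of error zero fits every batch, so the algorithm never aborts.

Each filter is determined before its batch is drawn, so Lemma 2 applies conditionally on the past. Rung $j$ draws at most $\lceil T/\Delta_j\rceil\le32j^2$ batches. The probability that the conclusion (4) fails for some batch is therefore at most
$$T\cdot\frac{\delta}{2T}+\sum_{j\ge1}32j^2\cdot\frac{\delta}{128j^4}\le\delta. \tag{5}$$
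Assume that it holds for every batch and that the algorithm does not abort. The rest of the proof is deterministic. Note that $T\ge1280$, that $2\le J\le T/16$, and that all $s_j$ are integers.

**Step 1: $Pw_t\le\bar F_t$ for $1\le t\le T+1$.** This holds for $t=1$. If it holds for $t$, then (4) for $S_\star$ gives $P(w_t\ell_t)\le\bar F_t/32$. Since $2^{\ell_t}=1+\ell_t$ and $33/32\le2^{1/16}$,
$$Pw_{t+1}\le2^{-1/8}\big(Pw_t+P(w_t\ell_t)\big)\le2^{-1/16}\bar F_t\le\bar F_{t+1}.$$

**Step 2: $P(L_T\ge s_J)\le\mu_J$.** At every example,
$$\ell_t-\tfrac18\le\log_2w_{t+1}-\log_2w_t+w_{t+1}.$$
Indeed, if $w_{t+1}<1$, the left side equals the difference of the logarithms. If $w_{t+1}=1$, the right side is at least $1$.

Summing over $t$, and using $w_1=1$ and $w_t\le1$, gives
$$L_T\le\frac T8+\frac T{16}+\sum_{T/16<t\le T}w_{t+1}.$$
For $t>T/16$ we have $2^{-t/16}\le2^{-T/256}\le\varepsilon\le\mu_J/16$. By Step 1, the last sum has mean at most $T\mu_J/16$. It is at least $T/16$ wherever $L_T\ge T/4=s_J$. Markov's inequality gives the claim.

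**Step 3: if $1\le j\le J$ and $P(L_T\ge s_j)\le\mu_j$, then $P(L_T\ge s_{j-1})\le\mu_{j-1}$.** Let $r(t)$ be the largest multiple of $\Delta_j$ that is at most $t-1$, so that $t-r(t)\le\Delta_j$. The batch $S_j$ used at update $t$ was drawn with the filter
$$v_t=\mathbf 1\{L_{r(t)}\ge s_j\}.$$
Since $L_{r(t)}\le L_T$, we have $Pv_t\le\mu_j$. The classifier $h_t$ fits this batch, so (4) gives
$$P(v_t\ell_t)\le\beta_j\mu_j\qquad\text{for all }t\le T. \tag{6}$$

Fix $z$ with $L_T(z)\ge s_{j-1}=s_j+2\Delta_j$. Consider the $\Delta_j$ updates $t$ at which $L_t(z)$ rises to the values $s_j+\Delta_j+1,\dots,s_j+2\Delta_j$. At each of them, $\ell_t(z)=1$ and
$$L_{r(t)}(z)\ge L_t(z)-\Delta_j>s_j .$$
Hence $\sum_tv_t(z)\ell_t(z)\ge\Delta_j$. By Markov's inequality and (6),
$$P(L_T\ge s_{j-1})\le\frac{T\beta_j\mu_j}{\Delta_j}\le32j^2\beta_j\mu_j=\frac{\mu_j}4=\mu_{j-1}.$$

**Step 4: the majority vote.** Steps 2 and 3 give $P(L_T\ge s_0)\le\mu_0=\varepsilon$. Moreover,
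$$s_0=\frac T4+2\sum_{j=1}^J\Delta_j\le\frac T4+2\Big(\frac T{16}+J\Big)\le\frac T2 .$$
The majority vote can be wrong on $z$ only if $L_T(z)\ge T/2$, so its error is at most $\varepsilon$. ∎

## B Number of examples and quantum calls

### Proof of Corollaries 3 and 4

Correctness is Theorem 1. We bound the cost for both values $a\in\{1/2,1\}$ using Lemma 2.

On rung $j$, Equation (3) gives $m_j:=m(\beta_j,\eta_j)=O(j^4(\Lambda+\log j))=O(j^5\Lambda)$. Also $(\beta_j\mu_j)^{-a}\le128j^2\,2^{-j}\varepsilon^{-a}$. The rung draws at most $32j^2$ batches, so all rungs together cost
$$O(\Lambda\varepsilon^{-a})\sum_{j\ge1}j^9\,2^{-j}=O(\Lambda\varepsilon^{-a}).$$

Each batch $S_\star$ has at most $m_\star=O(\Lambda\log T)$ examples. Since $\bar F_t\ge4^J\varepsilon/16\ge T^4\varepsilon/16$, these batches together cost
$$T\cdot O(\Lambda\log T)\cdot T^{-4a}\varepsilon^{-a}=O(\Lambda\varepsilon^{-a}).$$
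Both bounds hold on every run.

Each classical example is examined once, in the trial that draws it. The algorithm stores at most $T$ classifiers and one batch of each kind. The number of stored examples is at most $m_\star+\sum_{j\le J}m_j=O(\Lambda J^6)$, and $J=O(\log\log(1/\varepsilon))$. ∎

## C Lower bound

### Proof of Theorem 5

By deferring measurements, a learner with $N$ calls becomes a sequence of fixed unitaries and $N$ calls, followed by a measurement. Each call applies $I$, $U$ or $U^{-1}$ according to a control register.

Let $x_0,\dots,x_n$ be shattered by $\mathcal C$. After a fixed relabeling of the input basis, we may assume $|0\rangle=|x_0,0\rangle$. For $u\in\{0,1\}^n$ and $\theta\in\mathbb R$, put $|\phi_u\rangle=n^{-1/2}\sum_{i=1}^n|x_i,u_i\rangle$ and
$$U_{u,\theta}=I+\sin\theta\,\big(|\phi_u\rangle\langle0|-|0\rangle\langle\phi_u|\big)+(\cos\theta-1)\big(|0\rangle\langle0|+|\phi_u\rangle\langle\phi_u|\big).$$
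This is the rotation by $\theta$ in the plane of $|0\rangle$ and $|\phi_u\rangle$. For $\theta\in[0,\pi/2]$, it satisfies (1) for a realizable distribution. That distribution gives mass $\cos^2\theta$ to $(x_0,0)$ and mass $n^{-1}\sin^2\theta$ to each $(x_i,u_i)$.

**Dependence on $d$.** Take $n=d-1$ and $\sin^2\theta=8\varepsilon$, so that $\theta\le5\sqrt\varepsilon$. View the learner's state $\psi(u)$ as a vector-valued function on $\{0,1\}^n$ with the uniform measure. Let $K$ be the operator that multiplies the Fourier component of degree $k$ by $k$. Writing $u^i$ for $u$ with bit $i$ flipped, define
$$\mathcal E(\psi):=\langle\psi,K\psi\rangle=\frac14\sum_{i=1}^n\mathbb E_u\|\psi(u)-\psi(u^i)\|^2 .$$
Initially $\mathcal E=0$, and unitaries that do not depend on $u$ preserve it.

A call acts on this function space as a unitary $V=I+R$ with $\|R\|\le\theta$. The operator $R$ is multiplication by a matrix polynomial of degree at most $2$ in $u$, so it changes the Fourier degree by at most $2$. Thus $R=\sum_{r=-2}^2R_r$, where
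$$R_r=\frac1{2\pi}\int_0^{2\pi}e^{-irs}\,e^{isK}Re^{-isK}\,ds$$
is the part that raises the degree by exactly $r$. Each $R_r$ has norm at most $\theta$, and $KV-VK=\sum_rrR_r$. Therefore
$$\mathcal E(V\psi)-\mathcal E(\psi)=\langle V\psi,(KV-VK)\psi\rangle\le6\theta,$$
and the final state has $\mathcal E\le6N\theta$.

Let $e_i(u)$ be the probability that the output $h$ has $h(x_i)\ne u_i$. A classifier of error at most $\varepsilon$ is wrong on at most $n/8$ of the points $x_1,\dots,x_n$. So the average of $e_i(u)$ over $i$ and $u$ is at most $1/8+\delta\le1/4$.

The event $\{h(x_i)=u_i\}$ has probability $1-e_i(u)$ under $u$ and probability $e_i(u^i)$ under $u^i$. The trace distance between unit vectors is at most their Euclidean distance, so
$$\|\psi(u)-\psi(u^i)\|\ge1-e_i(u)-e_i(u^i).$$
The right side has average at least $1/2$. By Jensen's inequality, $\mathcal E\ge n/16$. Hence
$$N\ge\frac{d-1}{480\sqrt\varepsilon}. \tag{7}$$

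**Dependence on $\delta$.** Take $n=1$ and let $\theta$ vary. For $u\in\{0,1\}$, let $f_u(\theta)$ be the probability that $h(x_1)\ne u$ when the circuit is run with $U_{u,\theta}$. This is a trigonometric polynomial of degree at most $2N$, with values in $[0,1]$ on all of $\mathbb R$.

Since $U_{0,0}=U_{1,0}=I$, we have $f_0(0)+f_1(0)=1$. Let $f$ be one of the two with $f(0)\ge1/2$. Put $\tau=2\sqrt\varepsilon$. For $\theta\in[\tau,2\tau]\subset[0,\pi/2]$, we have $\sin^2\theta\ge(2\tau/\pi)^2>\varepsilon$, and therefore $f(\theta)\le\delta$.

Let $k=\lfloor\ln(1/(4\delta))/\ln(4e)\rfloor$, which is at least $1$ because $\delta\le1/50$. Interpolate $f$ by an algebraic polynomial at the $k$ nodes $\theta_i=\tau(1+i/k)$, $0\le i<k$. The absolute values of the Lagrange basis polynomials at $0$ sum to
$$\sum_{i<k}\prod_{j\ne i}\frac{k+j}{|j-i|}\le\sum_{i<k}\frac{(2k)^{k-1}}{i!\,(k-1-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k .$$
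Bernstein's inequality for trigonometric polynomials gives $\sup|f^{(k)}|\le(2N)^k$. The interpolation error at $0$ is thus at most $(2N)^k(2\tau)^k/k!\le(4eN\tau/k)^k$. It follows that
$$\frac12\le f(0)\le(4e)^k\delta+\Big(\frac{4eN\tau}k\Big)^k\le\frac14+\Big(\frac{4eN\tau}k\Big)^k .$$
So $4eN\tau/k\ge1/4$, and
$$N\ge\frac{k}{32e\sqrt\varepsilon}=\Omega\Big(\frac{\log(1/\delta)}{\sqrt\varepsilon}\Big). \tag{8}$$
Averaging (7) and (8) proves the theorem. ∎

## D Extensions

### D.1 Proof of Theorem 6

Fix $h^\star\in\mathcal C$ with error $\mathrm{opt}$. We first show that if $\mathrm{opt}\le2^{-23}\varepsilon$, then Algorithm 1 aborts with probability at most $\delta$.

Every batch has $\beta^2\mu\ge2^{-15}\varepsilon$. On rung $j$ this follows from $4^j/j^4\ge1/2$, and for $S_\star$ it follows from $\bar F_t\ge\varepsilon$. Thus $\mathrm{opt}\le\beta^2\mu/256$.

By properties 1 and 3 of Lemma 9, a trial returns an example misclassified by $h^\star$ with probability at most
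$$\frac{8P(w\ell_{h^\star})}{\beta\mu}\le\frac{8\,\mathrm{opt}}{\beta\mu}\le\frac{\beta}{32}.$$
Among $8m$ trials, the expected number of such examples is at most $\beta m/4$. By the Chernoff bound, their number exceeds $\beta m/2$ with probability at most $e^{-\beta m/12}$. This is at most $\eta$, because $\beta m\ge32\ln(2/\eta)$. By the sum in (5), $h^\star$ fits every batch with probability at least $1-\delta$, and then there is no abort.

Now run Algorithm 1 with parameters $\varepsilon_k=2^k\varepsilon$ and $\delta_k=2^{-k-2}\delta$ for $k=0,1,\dots$, as long as $\varepsilon_k\le1/32$. Return the output of the first run that does not abort. If all runs abort, return any classifier. By Appendix B, the cost is
$$\sum_kO\big((\Lambda+k)(2^k\varepsilon)^{-a}\big)=O(\Lambda\varepsilon^{-a}).$$

With probability at least $1-2\sum_k\delta_k\ge1-\delta$, two statements hold for every run $k$: if it finishes, its error is at most $\varepsilon_k$; if it aborts, then $\mathrm{opt}>2^{-23}\varepsilon_k$. There are three cases.

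- If run $0$ finishes, the error is at most $\varepsilon$.
- If the first run to finish is $k\ge1$, the error is at most $2\varepsilon_{k-1}\le2^{24}\,\mathrm{opt}$.
- If all runs abort, the last has $\varepsilon_k>1/64$, so the error is at most $1\le2^{29}\,\mathrm{opt}$. ∎

### D.2 Proof of Corollary 7

Write labels and base classifiers as $\pm1$. The models are now convex combinations $f$ of members of $\mathcal B$, and they predict $\operatorname{sign}f$. Say that $f$ *fits* a batch if $yf(x)\ge\gamma/2$ on all its examples. We use two known results.

- With a $\gamma$-weak learner, $O(\gamma^{-2}\log n)$ rounds of AdaBoost give margin at least $\gamma/2$ on each of $n\ge2$ given examples (Schapire et al., 1998). This implements step 3, which therefore never aborts.
- For $m$ independent examples from any distribution $Q$, with probability at least $1-\eta/2$, every convex combination with margin at least $\gamma/2$ on all of them satisfies
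$$Q\big(yf(x)\le0\big)\le C_1\sqrt{\frac{d/\gamma^2+\ln(2/\eta)}{m}},$$
where $C_1$ is an absolute constant (Koltchinskii and Panchenko, 2002).

In (3), replace $d$ by $d/\gamma^2$ and take $C_0\ge C_1^2$. The second result then replaces uniform convergence in the proof of Lemma 2. Appendices A.3 and B use only the conclusions of that lemma and formula (3), so they apply with $\Lambda_\gamma$ in place of $\Lambda$. Each of the $T$ models consists of $O(\gamma^{-2}\log n)$ base classifiers. ∎

### D.3 Proof of Proposition 8

Beame and Machmouchi (2012) proved that deciding, with error probability at most $1/3$, whether a function $g:[2n-2]\to[n]$ is surjective requires $\Omega(n)$ quantum queries to $g$.

Let $n=\lfloor1/(2\varepsilon)\rfloor$ and $\mathcal X=[2n-2]\times[n]$. Let $\mathcal C=\{c_v:v\in[n]\}$, where $c_v(i,u)=\mathbf 1\{u=v\}$. These concepts have disjoint supports, so the VC dimension is $1$.

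Given $g$, let $P$ be uniform on the examples $((i,g(i)),0)$. A unitary satisfying (1) prepares the uniform superposition over $i$ and then queries $g$. Each call to it, including an inverse or controlled call, takes $O(1)$ queries.

Run a proper learner with $N$ calls on this unitary, and let $c_v$ be its output. Then run Grover search for a preimage of $v$, using $O(\sqrt n)$ queries. Declare $g$ surjective exactly when a preimage is found.

If $g$ is surjective, $v$ has a preimage whatever the learner returned, and the search finds one with probability at least $2/3$.

If $g$ is not surjective, $P$ is realizable. Each example has mass $1/(2n-2)>\varepsilon$, so a concept $c_v$ of error at most $\varepsilon$ has $v$ outside the range of $g$. With probability at least $1-\delta$, no preimage is found.

This decides surjectivity with $O(N+\sqrt n)$ queries. Hence $N=\Omega(n)=\Omega(1/\varepsilon)$ for all sufficiently small $\varepsilon$. ∎
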